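# On the exact minimax accuracy of estimating an elliptical spectral measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second order term of multivariate regular variation limits how well a spectral measure can be estimated. This paper computes that limit, including its constant, for distributions on $\mathbb R^d$ with an asymptotically elliptical tail. The tail index and the normalized scatter eigenvalues lie in a fixed compact range. At exceedance probability $u$, the law of the excesses is assumed to be within $\chi$-distance $Au^\beta$ of its limit. For $n$ independent observations with $d^2=o(n)$, and $(\beta,A)$ unknown in a compact rectangle, we find the smallest Hellinger error that can be guaranteed with probability tending to one. It is attained by weighted likelihood scores with data-driven weights. For known $(\beta,A)$ we solve the same problem when $d\to\infty$. The two answers reveal a phase transition. In fixed dimension, the adaptive error is an explicit constant times $(\log\log n/n)^{\beta/(2\beta+1)}$. Once $d^2$ exceeds an explicit multiple of $\log\log n$, not knowing $(\beta,A)$ costs nothing, even in the constant.

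**Keywords:** multivariate regular variation, second order condition, spectral measure, elliptical tail, exact minimax constant, adaptive threshold selection

## 1. Introduction

Joint extremes of asset returns, river discharges or network loads are commonly described by multivariate regular variation (cf. Resnick, 2008). Above a high threshold, the radius is nearly Pareto with index $\alpha$ and the direction nearly follows a spectral measure. Elliptical distributions supply a parametric family of such measures in every dimension (cf. Hult and Lindskog, 2002; Klüppelberg *et al.*, 2007), and Kim (2021) and Kim and Lee (2025) fit this family to extreme observations by maximum likelihood. To describe the resulting bias, Kim (2024) showed that a radial second order index $\gamma$ produces an error of order $u^{\gamma/\alpha}$ in the directional law at exceedance probability $u$. The purpose of that analysis is efficient estimation, and it leaves two questions. What is the best accuracy that such an error permits? Can it be reached when the second order index is unknown?

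For the univariate tail index, Hall and Welsh (1984) found the optimal rate, and Drees (2001) obtained close upper and lower bounds on the asymptotic minimax risk. Carpentier and Kim (2015) and Boucheron and Thomas (2015) showed that an unknown second order index replaces $n$ by $n/\log\log n$, with upper and lower bounds that differ by constant factors. For spectral measures, Clémençon *et al.* (2023) gave concentration bounds and Zhang *et al.* (2023) gave minimax rates in a linear factor model. To our knowledge, no exact constant is available for a spectral measure under a second order condition, and the effect of dimension on the cost of adaptation has not been determined.

This paper answers both questions under a $\chi$-distance form of the second order condition, with index $\beta=\gamma/\alpha$. Only the limit is assumed to be elliptical, and its parameters stay in a fixed compact range. Let $p=d(d+1)/2=o(n)$ be the number of parameters. When $\beta$ is unknown in a compact interval, the best Hellinger error in probability is an explicit constant times
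$$
\left(\frac{\max\{c_\beta p,\ z_n\}}{n}\right)^{\beta/(2\beta+1)},
$$
where $z_n>0$ and $c_\beta$ are given by
$$
z_n-p\log\Big(1+\frac{z_n}{p}\Big)=2\log\log n,\qquad c_\beta=2\beta\,(2\beta+1)^{-\frac{2\beta+1}{2\beta}} .\tag{1.1}
$$
When $\beta$ is known and $d\to\infty$, the same formula holds without $z_n$.

Several ingredients are borrowed. The weights are those of Csörgő *et al.* (1985). Their pairing with a least favorable perturbation follows Donoho and Liu (1991), and the optimality of linear procedures in high dimension goes back to Pinsker (1980). The selection rule adapts the pairwise comparisons of Lepski and Spokoiny (1997) and Goldenshluger and Lepski (2011). Using about $\log n$ separated scales in the lower bound is the idea of Carpentier and Kim (2015). What is added here is a sharp bias inequality, a dimension-free expansion of the elliptical likelihood, and a selection rule and lower bound that match through the whole transition.

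Section 2 introduces the model and proves four lemmas. Section 3 states and proves the main theorem and gives its consequences.

## 2. Preliminary

### 2.1. The elliptical tail model

Let $d\ge2$ and let $\mu$ be the uniform distribution on $\mathbb S^{d-1}$. Let $\theta=(\alpha,\Omega)$, where $\alpha>0$ and the inverse scatter matrix $\Omega$ is positive definite with $\operatorname{tr}\Omega=d$. The spectral measure $\Lambda_\theta$ has $\mu$-density
$$
\lambda_\theta(s)\propto (s'\Omega s)^{-(\alpha+d)/2}.
$$
By (2.5) and Theorem 1 of Kim (2024), if $S\sim\Lambda_\theta$, then
$$
W=\Omega^{1/2}S/|\Omega^{1/2}S|\quad\text{has $\mu$-density proportional to }|\Omega^{-1/2}w|^\alpha. \tag{2.1}
$$
Let $Q_\theta$ be the law of $e^YS$, where $Y$ is exponential with rate $\alpha$ and independent of $S$. Its Lebesgue density is $q_\theta(y)\propto(y'\Omega y)^{-(\alpha+d)/2}$ on $\{|y|>1\}$.

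Fix $\kappa>1$. Let $\Theta(\kappa)$ be the set of $\theta$ for which $\alpha$ and all eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$. An increment of $\theta$ is a pair $v=(v_0,v_1)$, with $v_1$ symmetric and trace-free, and $|v|^2=v_0^2+\|v_1\|_F^2$. The increments form a space of dimension $p=d(d+1)/2$. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, never depend on $d$ or $n$.

We write $Pf=\int f\,dP$ and use the distances
$$
H(P,Q)=2\Big\{\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\Big\}^{1/2},\qquad \chi(P,Q)=\Big\|\frac{dP}{dQ}-1\Big\|_{L^2(Q)},
$$
with $\chi=\infty$ unless $P\ll Q$. The Cauchy–Schwarz inequality gives
$$
|Pf-Qf|\le\chi(P,Q)\,\|f\|_{L^2(Q)}. \tag{2.2}
$$
The score $\ell_\theta[v]$ is the function
$$
-v_0\Big(Y+\tfrac12\log S'\Omega S\Big)-\frac{\alpha+d}{2}\,\frac{S'v_1S}{S'\Omega S},
$$
centered under $Q_\theta$.

**Lemma 1.** *Let $\theta\in\Theta(\kappa)$, and let $\|\cdot\|_r$ be the norm of $L^r(Q_\theta)$. Then*

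*(i) $\|\ell_\theta[v]\|_2\ge c|v|$, and $\|\ell_\theta[v]\|_r\le Cr|v|$ for all $r\geq2$;*

*(ii) $\|q_{\theta+v}/q_\theta-1-\ell_\theta[v]\|_4\le C|v|^2$ for $|v|\le c$;*

*(iii) if $v_0=0$ and $\theta+v\in\Theta(\kappa)$, the total variation distance between $Q_\theta$ and $Q_{\theta+v}$ is at least $c\min(1,|v|)$.*

**Proof:** Write $\Omega^{-1/2}v_1\Omega^{-1/2}=bI+B$ with $\operatorname{tr}B=0$, so that $S'v_1S/S'\Omega S=b+W'BW$. Clearly $|b|+\|B\|_F\le C\|v_1\|_F$. Conversely, $v_1=G-(\operatorname{tr}G/d)\Omega$ with $G=\Omega^{1/2}B\Omega^{1/2}$, and hence $\|v_1\|_F\le C\|B\|_F$.

For a standard normal vector $Z$, the independence of $|Z|$ and $Z/|Z|$ gives
$$
\operatorname{Var}_\mu(w'Bw)=\frac{2\|B\|_F^2}{d(d+2)},\qquad \|d\,w'Bw\|_{L^r(\mu)}\le\|Z'BZ\|_r\le Cr\|B\|_F .
$$
The density in (2.1) lies in $[c,C]$, so these estimates hold for $W$ up to constants. This proves the upper bound in (i). The standard deviation of the score is at least $|v_0|/\alpha$, because $Y$ is independent of $S$. It is also at least $c\|B\|_F-C|v_0|$. Together these prove the lower bound.

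Up to an additive constant, $\log(q_{\theta+v}/q_\theta)$ equals
$$
-v_0\Big(Y+\tfrac12\log S'\Omega S\Big)-\frac{\alpha+v_0+d}{2}\log(1+b+W'BW). \tag{2.3}
$$
For small $|v|$, expand the last logarithm about $1+b$. Then (2.3) is a constant plus $\ell_\theta[v]+\mathcal R$, where $|\mathcal R|\le C|v|\,d|W'BW|$. Thus $\|\mathcal R\|_r\le Cr|v|^2$. These moment bounds and $|e^x-1-x|\le x^2e^{|x|}$ give
$$
\|e^{\ell_\theta[v]+\mathcal R}-1-\ell_\theta[v]\|_4\le C|v|^2 .
$$
The normalizing constant is therefore $1+O(|v|^2)$, and (ii) follows.

For (iii), note that $1+b+W'BW\in[\kappa^{-2},\kappa^2]$. Hence the absolute difference between two independent copies of (2.3) is pointwise comparable to $d|W'BW-\tilde W'B\tilde W|$, where $\tilde W$ is the copy of $W$. Its $L^2$ and $L^4$ norms are both of order $|v|$. By the Paley–Zygmund inequality, it exceeds $c|v|$ with probability at least $c$. So $|\log(q_{\theta+v}/q_\theta)|\ge c|v|/2$ with probability at least $c/2$, which implies (iii). $\square$

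For $\tilde\theta\in\Theta(\kappa)$, let $\psi=(\psi_1,\dots,\psi_p)'$ be an orthonormal basis of the scores in $L^2(Q_{\tilde\theta})$, and put $\eta(\theta)=Q_\theta\psi$.

**Lemma 2.** *There is $c_0>0$ with the following properties. If $\theta_1,\theta_2$ are within $\delta\le c_0$ of $\tilde\theta$, then each of*
$$
|\eta(\theta_1)-\eta(\theta_2)|,\qquad H(Q_{\theta_1},Q_{\theta_2}),\qquad \chi(Q_{\theta_1},Q_{\theta_2})
$$
*equals $(1+O(\delta))\,\|\ell_{\tilde\theta}[\theta_1-\theta_2]\|_{L^2(Q_{\tilde\theta})}$. For $|y|\le c$, the equation $\eta(\theta)=y$ has a unique solution within $c_0$ of $\tilde\theta$, and $|\theta-\tilde\theta|\le C|y|$.*

**Proof:** We use Lemma 1 on $\Theta(2\kappa)$. By (2.2), $Q_\theta\langle e,\psi\rangle^2\le C$ for unit vectors $e$ and $\theta$ near $\tilde\theta$. Consider the maps $F(\theta)=\eta(\theta)$ and $F(\theta)=2\sqrt{q_\theta}\in L^2$. By Lemma 1(ii) and $|2\sqrt{1+x}-2-x|\le x^2$, both satisfy
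$$
\|F(\theta+v)-F(\theta)-\dot F(\theta)v\|\le C|v|^2,
$$
where $\dot F(\theta)v$ is $Q_\theta(\psi\,\ell_\theta[v])$ and $\ell_\theta[v]\sqrt{q_\theta}$, respectively.

Apply this to the three pairs formed by $\tilde\theta$, $\theta$ and $\theta+v$, with $|v|=|\theta-\tilde\theta|$. It follows that $\|\dot F(\theta)-\dot F(\tilde\theta)\|\le C|\theta-\tilde\theta|$. For both maps, $\|\dot F(\tilde\theta)v\|=\|\ell_{\tilde\theta}[v]\|_2\asymp|v|$. Integrating along a segment gives the first two approximations, and Lemma 1(ii) gives the third. Since $\eta(\tilde\theta)=0$, the last assertion follows from the contraction principle for $\theta\mapsto\theta-\dot\eta(\tilde\theta)^{-1}(\eta(\theta)-y)$. $\square$

### 2.2. The second order condition

Let $X\sim P$, $R=|X|$ and $\bar F(x)=P(R>x)$. Let $P_x$ be the law of $X/x$ given $R>x$. Define $\mathcal P(\beta,A)$ as the set of $P$ under which $R$ has a continuous distribution with unbounded support and, for some $\theta=\theta(P)\in\Theta(\kappa)$,
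$$
\chi(P_x,Q_\theta)\le A\,\bar F(x)^\beta\qquad\text{whenever }\bar F(x)\le1/2. \tag{2.4}
$$
Throughout, $(\beta,A)$ lies in a fixed rectangle $\mathcal I=[\beta_0,\beta_1]\times[A_0,A_1]\subset(0,\infty)^2$, on which constants may depend. We put $a=A\sqrt{1+2\beta}$.

Condition (2.4) is a density version of the rates in Theorem 2 of Kim (2024), and is stronger than a bound in total variation. In fixed dimension it holds with $\beta=\gamma/\alpha$ and some $A$ whenever $X$ has a bounded density of the form
$$
\text{const}\cdot(y'\Omega y)^{-(\alpha+d)/2}\{1+O(|y|^{-\gamma})\},\qquad |y|\to\infty .
$$
Compare the $\delta$-neighborhoods of Falk *et al.* (2011). The remainder need not be elliptical, so the center of the data need not be informative about $\Omega$.

By (2.2), a standardized score has bias at most $A\bar F(x)^\beta$. This bound is not sharp, because (2.4) also holds at every higher threshold. The next proof uses this fact through a decomposition related to the hazard identities of Efron and Johnstone (1990).

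**Lemma 3.** *Let $P\in\mathcal P(\beta,A)$ and $Q=Q_{\theta(P)}$. Let $\phi(y)=b\log|y|+\phi_1(y/|y|)$ belong to $L^2(Q)$, with $Q\phi=0$. Then, as $u=\bar F(x)\to0$,*
$$
|P_x\phi|\le(1+o(1))\,\frac{a\,u^\beta}{1+\beta}\,\|\phi\|_{L^2(Q)},
$$
*uniformly in $d$, $P$, $\phi$ and $(\beta,A)\in\mathcal I$.*

**Proof:** Assume $\|\phi\|=1$. Under $Q$, the variable $U=|y|^{-\alpha}$ is uniform on $(0,1)$. For $0<w\le1$, put
$$
\bar f_w=Q(f\mid U<w),\qquad \Pi_wf=(f-\bar f_w)\mathbf 1\{U<w\},
$$
and let $\Pi_0=0$. These are orthogonal projections onto increasing subspaces of $L^2(Q)$. The lack of memory of $Y$ gives $\|\Pi_w\phi\|^2=w$.

Let $G=dP_x/dQ-1$, so that $P_x\phi=\langle\phi,G\rangle$ and $|\bar G_w|\le Au^\beta/\sqrt w$. Conditioning on $U<w$ and rescaling leaves $Q$ unchanged and turns $P_x$ into $P_{x'}$, where $x'=xw^{-1/\alpha}$ and $\bar F(x')=uw(1+\bar G_w)$. By (2.4),
$$
\|\Pi_wG\|^2=w(1+\bar G_w)^2\chi^2(P_{x'},Q)\le(1+\bar G_w)^{2+2\beta}A^2u^{2\beta}w^{1+2\beta}.
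$$
Take $N=\lceil u^{-\beta}\rceil$. On the grid $w=l/N$, $0\le l\le N$, we obtain $\|\Pi_wG\|^2\le \tilde A^2w^{1+2\beta}$ with $\tilde A=(1+o(1))Au^\beta$.

Let $g_l$ and $f_l$ be the increments of $\|\Pi_wG\|^2$ and of $\tilde A^2w^{1+2\beta}$ along this grid. Since $f_l$ is increasing, summation by parts gives $\sum g_lf_l^{-1/2}\le\sum f_l^{1/2}$. Splitting the inner product along the increments of the projections, we get
$$
|\langle\phi,G\rangle|\le\sum_l\sqrt{\frac{g_l}{N}}\le\frac1{2\sqrt N}\sum_l\Big(\frac{g_l}{\sqrt{f_l}}+\sqrt{f_l}\Big)\le\sum_l\sqrt{\frac{f_l}N}\le \tilde A\sqrt{1+2\beta}\Big(\frac1{1+\beta}+\frac1N\Big).
$$
This proves the lemma. $\square$

All error bounds will be expressed through
$$
\omega(z)=\omega_{n,\beta,A}(z)=a^{\frac1{2\beta+1}}\left\{\frac{(1+\beta)(1+2\beta)}{2\beta^2}\,\frac zn\right\}^{\frac{\beta}{2\beta+1}}. \tag{2.5}
$$
For a function $K$ on $(0,\infty)$, put $b(K)=a\int K(u)u^\beta du$ and $\sigma(K)=\|K\|_2/\sqrt n$. Given $z>0$, define $h$, $g$ and the kernel $K^{(z)}$ by
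$$
ah^\beta=\omega(z),\qquad g(u)=\big(1-(u/h)^\beta\big)_+,\qquad K^{(z)}=g\Big/\!\int g . \tag{2.6}
$$
Direct integration gives
$$
n\,\omega(z)^2\|g\|_2^2=z,\qquad b(K^{(z)})=\frac{\omega(z)}{2\beta+1},\qquad \sigma(K^{(z)})=\frac{2\beta\,\omega(z)}{(2\beta+1)\sqrt z}. \tag{2.7}
$$
Consequently, for all $z,m>0$,
$$
b(K^{(z)})+\sqrt z\,\sigma(K^{(z)})=\omega(z),\qquad b(K^{(2\beta m)})^2+m\,\sigma(K^{(2\beta m)})^2=\frac{\omega(2\beta m)^2}{2\beta+1}=\omega(c_\beta m)^2. \tag{2.8}
$$

### 2.3. Sums of independent random vectors

Let $J_m(z)=\frac12\{z-m\log(1+z/m)\}$ and $L=\log\log n$. The function $J_m$ is convex and increasing on $[0,\infty)$, with $J_m(0)=0$. By (1.1), $J_p(z_n)=L$. From $e^x\ge1+x+x^2/2$ we get
$$
2L\le z_n\le 2L+2\sqrt{pL}. \tag{2.9}
$$
Part (ii) of the next lemma is a truncated form of the Gaussian averaging argument of Hsu *et al.* (2012).

**Lemma 4.** *Let $G_1,\dots,G_n$ be i.i.d. centered vectors in $\mathbb R^m$ with covariance $\Gamma$. Suppose that, for some $h>0$,*
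$$
\|\langle e,G_1\rangle\|_r\le C_0\,r\,h^{1/r-1/2}\quad\text{for all unit vectors $e$ and integers $r\ge2$.}
$$
*Put $k=nh$ and $\xi=n^{-1/2}\sum G_i$. With $C$ depending only on $C_0$,*

*(i) $\mathrm E|\xi|^2=\operatorname{tr}\Gamma$ and $\operatorname{Var}(|\xi|^2)\le C(m+m^2/k)$;*

*(ii) if $\Gamma\le(1+\delta)I$, $\delta\geq0$ and $0<z\le k/C$, then*
$$
\mathrm P\big\{|\xi|^2\ge(1+\delta+C\sqrt{z/k})(m+z)\big\}\le2e^{-J_m(z)} .
$$

**Proof:** Expanding $|\xi|^2$ gives $\operatorname{Var}(|\xi|^2)\le \mathrm E|G_1|^4/n+2\operatorname{tr}\Gamma^2$. Since $\mathrm E|G_1|^4\le Cm^2/h$ and $\Gamma\le CI$, (i) follows.

For $|y|\le c\sqrt k$, the exponential series gives
$$
\log \mathrm Ee^{\langle y,\xi\rangle}\le\tfrac12y'\Gamma y+k\sum_{r\ge3}\big(C|y|/\sqrt k\big)^r .
$$
Hence $\tilde\xi=(1+\delta+C\sqrt{z/k})^{-1/2}\xi$ satisfies $\mathrm Ee^{\langle y,\tilde\xi\rangle}\le e^{|y|^2/2}$ for $|y|^2\le2z$.

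Let $Z\sim N(0,sI)$ with $s=z/(m+z)$, and put $\Phi(x)=\mathrm E[e^{\langle Z,x\rangle};|Z|^2\le2z]$. Then $\mathrm E\Phi(\tilde\xi)\le(1-s)^{-m/2}=(1+z/m)^{m/2}$. The function $\Phi$ is convex and rotation invariant, so it is nondecreasing in $|x|$. When $|x|^2=m+z$, we have $\mathrm E|Z+sx|^2=z$ and thus
$$
\Phi(x)=e^{z/2}\,\mathrm P(|Z+sx|^2\le2z)\ge e^{z/2}/2 .
$$
Markov's inequality for $\Phi(\tilde\xi)$ proves (ii). $\square$

## 3. Main result

Let $X_1,\dots,X_n$ be i.i.d. from $P$, and let $d=d_n\ge2$. We say that $\rho_n(\beta,A)$ is an *exact rate over $\mathcal I$* if the following two statements hold.

**(U)** There is an estimator $\hat\theta$ such that, for every $\varepsilon>0$,
$$
\sup_{(\beta,A)\in\mathcal I}\ \sup_{P\in\mathcal P(\beta,A)}\mathrm P\big\{H(Q_{\hat\theta},Q_{\theta(P)})>(1+\varepsilon)\rho_n(\beta,A)\big\}\to0 .
$$

**(L)** For every estimator $\hat\Lambda$, elliptical or not, and every $\varepsilon\in(0,1)$,
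$$
\sup_{(\beta,A)\in\mathcal I}\ \sup_{P\in\mathcal P(\beta,A)}\mathrm P\big\{H(\hat\Lambda,\Lambda_{\theta(P)})>(1-\varepsilon)\rho_n(\beta,A)\big\}\to1 .
$$

Passing to directions cannot increase $H$. So both statements hold for the spectral measure as well as for the whole tail law $Q_\theta$.

**Theorem 1.** *Fix $\kappa>1$ and $\mathcal I$, and assume that $d^2/n\to0$. Let $c_\beta$, $z_n$ and $\omega$ be given by (1.1) and (2.5).*

*(i) If $\mathcal I$ is a single point and $d\to\infty$, then $\omega(c_\beta p)$ is an exact rate.*

*(ii) If $\beta_0<\beta_1$, then $\omega(\max\{c_\beta p,z_n\})$ is an exact rate over $\mathcal I$, whether or not $d$ is bounded.*

Since $\mathcal I$ is arbitrary, the rate in (ii) cannot be improved on any nondegenerate interval of values of $\beta$, even when $A$ is known. We prove (U) in Sections 3.1 and 3.2, and (L) in Section 3.3.

### 3.1. Weighted scores

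Let $D=p$ in case (i) and $D=p+L$ in case (ii), and put $t=D/n$. Then $D\to\infty$ and $t\to0$. Fix $\iota>0$ such that
$$
\iota<\frac1{2\beta_1+1},\qquad \frac1{2\beta_0+1}<1-3\iota .
$$
To obtain uniformity, we argue along an arbitrary sequence of $(\beta,A)\in\mathcal I$ and $P\in\mathcal P(\beta,A)$, and write $\theta=\theta(P)$.

Set aside a pilot sample of size $n_0=\lceil nt^\iota\rceil=o(n)$. Put $u_0=t^{1-2\iota}$. For $u_0\le u\le t^\iota$, let $x(u)$ be the $(\lceil n_0u\rceil+1)$th largest pilot radius. We use the following fact (cf. Wellner, 1978). For $m$ i.i.d. uniform variables with $mu_0\to\infty$, the empirical distribution and quantile functions are $u(1+o_P(1))$ uniformly in $u\ge u_0/2$. It gives
$$
\sup_u|\bar F(x(u))/u-1|=o_P(1). \tag{3.1}
$$

We next construct a minimum distance pilot estimator, following Yatracos (1985). Let $x_0=x(t^\iota)$. Given $x_0$, the $k_0=\lceil n_0t^\iota\rceil$ pilot exceedances, divided by $x_0$, are i.i.d. from $P_{x_0}$, and $p/k_0\to0$. Let $\tilde\theta\in\Theta(\kappa)$ minimize the largest discrepancy between $Q_{\tilde\theta}$ and their empirical law over all sets $\{|y|>x\}$ and $\{y'By>0\}$.

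This class has VC dimension $O(p)$. So the empirical law differs from $P_{x_0}$ on it by $O_P(\sqrt{p/k_0})$ (cf. Devroye and Lugosi, 2001). By (2.4), the discrepancy between $Q_{\tilde\theta}$ and $Q_\theta$ is then $o_P(1)$. The radial sets give $\tilde\alpha-\alpha=o_P(1)$, so Lemma 1(ii) allows us to replace $\tilde\alpha$ by $\alpha$. For equal tail indices, the set where one density exceeds the other belongs to the class, and the discrepancy is the total variation distance. Lemma 1(iii) now yields
$$
|\tilde\theta-\theta|=o_P(1). \tag{3.2}
$$

From here on we condition on the pilot sample, and may take the right sides of (3.1) and (3.2) to be deterministic and $o(1)$. Let $\psi$ and $\eta$ be as in Lemma 2, and write $\eta_*=\eta(\theta)$. Given a statistic $T=\eta_*+o_P(1)$, put $\hat\theta=\eta^{-1}(T)$, or $\hat\theta=\tilde\theta$ if this is undefined. Lemma 2 gives
$$
H(Q_{\hat\theta},Q_\theta)=(1+o_P(1))\,|T-\eta_*|. \tag{3.3}
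$$
It therefore suffices to estimate $\eta_*$.

We use the kernels
$$
K(u)\propto\Big(1-\big(\max(u,u_0)/h\big)^{\tilde\beta}\Big)_+,\qquad \int K=1,\quad \tilde\beta\in[\beta_0,\beta_1],\quad t^{1-3\iota}\le h\le t^\iota. \tag{3.4}
$$
Since $u_0/h\to0$, the flattening below $u_0$ changes $b(K)$ and $\sigma(K)$ only by factors $1+o(1)$. The measure $\pi_K=-dK$ is carried by $[u_0,h]$, has mass $O(1/h)$, and satisfies $\int u\,\pi_K(du)=1$. Define
$$
\mathcal A_Kf(X)=\int\mathbf 1\{|X|>x(u)\}\,f\big(X/x(u)\big)\,\pi_K(du),
$$
$$
T_K=\frac{\sum_i\mathcal A_K\psi(X_i)}{\sum_i\mathcal A_K1(X_i)},\qquad \eta_K=\frac{\mathrm E\mathcal A_K\psi(X)}{\mathrm E\mathcal A_K1(X)},
$$
where the sums run over the $n-n_0$ remaining observations. Thus $T_K$ averages the likelihood score over a range of thresholds.

**Lemma 5.** *The following hold for nonrandom kernels of the form (3.4).*

*(i) Uniformly in $K$, $|\eta_K-\eta_*|\le(1+o(1))\,b(K)$.*

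*(ii) If the bandwidths of $K_1$ and $K_2$ are within constant factors of $t^{1/(2\beta+1)}$, then*
$$
\begin{aligned}
|T_{K_1}-\eta_*|^2&=|\eta_{K_1}-\eta_*|^2+p\,\sigma(K_1)^2+o_P(\omega(D)^2),\\
|T_{K_1}-T_{K_2}|^2&=|\eta_{K_1}-\eta_{K_2}|^2+p\,\sigma(K_1-K_2)^2+o_P(\omega(D)^2).
\end{aligned}
$$

*(iii) If $D=p+L$, then over any family of $O(\log n)$ kernels,*
$$
\max_K|T_K-\eta_K|/\sigma(K)\le(1+o_P(1))\sqrt{p+z_n}.
$$

**Proof:** Apply (2.2) first from $Q_{\tilde\theta}$ to $Q_\theta$, and then from $Q_\theta$ to $P_{x(u)}$. Under $Q_\theta$ and under every $P_{x(u)}$, the variable $\langle e,\psi\rangle$ has mean $o(1)$, variance $1+o(1)$ and $L^r$ norm at most $Cr$. These bounds are uniform in $u$ and in unit vectors $e$.

Lemma 3, applied to $\phi=\langle e,\psi-\eta_*\rangle$, and (3.1) give
$$
|\eta_K-\eta_*|\le(1+o(1))\frac a{1+\beta}\int u^{1+\beta}\pi_K(du)=(1+o(1))\,b(K).
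$$
This proves (i). In particular, $|\eta_K|=o(1)$.

Let $G_K=\mathcal A_K(\psi-\eta_K)$, which is centered, and let $\bar G_K$ be its sample mean. By the fact quoted before (3.1), the sample mean of $\mathcal A_K1$ is $1+o_P(1)$ uniformly in $K$. Hence
$$
T_K-\eta_K=(1+o_P(1))\,\bar G_K , \tag{3.5}
$$
where the factor is a scalar. Minkowski's inequality gives $\|\langle e,G_K\rangle\|_r\le Cr\,h^{1/r-1}$. Since $\|K\|_2\asymp h^{-1/2}$, Lemma 4 applies to $G_K/\|K\|_2$.

We now compute the covariances. For $u\le w$, the form of the scores gives
$$
\psi(X/x(w))=\psi(X/x(u))+b_0\log\{x(u)/x(w)\},
$$
where the vector $b_0$ has norm at most $\tilde\alpha$ because $\psi$ is standardized. By (2.4), $\bar F(2x)/\bar F(x)\le2^{-\alpha}+o(1)$ for $x\ge x_0$. So $\log\{x(u)/x(w)\}\le C\{1+\log(w/u)\}$. It follows that, in operator norm,
$$
\mathrm E\Big[\mathbf 1\{R>x(u)\}\big(\psi(X/x(u))-\eta_{K_1}\big)\big(\psi(X/x(w))-\eta_{K_2}\big)'\Big]=uI+o(\sqrt{uw}).
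$$
Since $\iint\min(u,w)\,\pi_{K_1}(du)\pi_{K_2}(dw)=\int K_1K_2$, integration gives
$$
\mathrm E[G_{K_1}G_{K_2}']=\Big(\int K_1K_2\Big)I+o(\|K_1\|_2\|K_2\|_2). \tag{3.6}
$$

For the kernels in (ii), $b(K)\asymp\omega(D)$ and $\sigma(K)\asymp\omega(D)/\sqrt D$. By (3.6) and Lemma 4(i), $|\bar G_K|^2=p\,\sigma(K)^2+o_P(\omega(D)^2)$. The inner product of $\bar G_K$ with a nonrandom vector of length $O(\omega(D))$ is $O_P(\omega(D)^2/\sqrt D)$. The same arguments apply to $\bar G_{K_1}-\bar G_{K_2}$. With (3.5), this proves (ii).

For (iii), use Lemma 4(ii) with $z=(1+L^{-1/2})z_n$. By (2.9), $z/(nh)\to0$ uniformly. By convexity, $J_p(z)\ge L+\sqrt L$. A union bound over $O(e^L)$ kernels completes the proof. $\square$

### 3.2. Proof of the upper bounds

In case (i), take the flattened version $K$ of $K^{(2\beta p)}$. Its bandwidth is of order $t^{1/(2\beta+1)}$, so it has the form (3.4) for large $n$. Lemma 5 and (2.8) give $|T_K-\eta_*|\le(1+o_P(1))\,\omega(c_\beta p)$, and (3.3) proves (U).

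In case (ii), fix a large integer $M$. Let $(K_j)$ list the kernels (3.4) with $\tilde\beta-\beta_0\in M^{-1}\mathbb Z$ and $\log h\in M^{-1}\mathbb Z$. For fixed $M$ there are $O(\log n)$ of them. Write $T_j$, $\eta_j$ and $\sigma_j$ for the corresponding quantities, and put $\sigma_{ij}=\sigma(K_i-K_j)$. Call $j$ *admissible* if
$$
|T_i-T_j|\le(1+M^{-1/2})\sqrt{p+z_n}\;\sigma_i\qquad\text{whenever }\sigma_i\ge M\sigma_j. \tag{3.7}
$$
Let $\hat\jmath$ minimize, among admissible indices,
$$
\hat R_j=\Big(p+\frac DM\Big)\sigma_j^2+\max_{i:\ M\sigma_j\le\sigma_i\le M^5\sigma_j}\big(|T_i-T_j|^2-p\,\sigma_{ij}^2\big)_+ , \tag{3.8}
$$
where an empty maximum is zero. This rule does not use the true $(\beta,A)$. Condition (3.7) guards against bias at all distant scales, while (3.8) estimates the squared error from nearby scales.

Below, $C$ does not depend on $M$, and $\epsilon_M$ denotes quantities that do not depend on $n$ and tend to zero as $M\to\infty$. Put
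$$
\zeta=\max\{c_\beta p,z_n\},\qquad\rho=\omega(\zeta),\qquad\sigma_*=\rho/\sqrt D,\qquad B_j=|\eta_j-\eta_*|.
$$
By (2.9), $\zeta\asymp p+z_n\asymp D$. The bandwidth of $K_j$ is of order $1/(n\sigma_j^2)$, so Lemma 5(i) gives
$$
B_j\le C\rho\,(\sigma_*/\sigma_j)^{2\beta}. \tag{3.9}
$$
Apply (2.8) with $m=\zeta/c_\beta\ge p$ and with $z=\zeta\ge z_n$, and round the two kernels to the grid. We obtain indices $j_1,j_2$ with $\sigma_{j_1}\asymp\sigma_{j_2}\asymp\sigma_*$ and
$$
B_{j_1}^2+p\,\sigma_{j_1}^2\le(1+\epsilon_M)\rho^2,\qquad B_{j_2}+\sqrt{z_n}\,\sigma_{j_2}\le(1+\epsilon_M)\rho. \tag{3.10}
$$
The number of indices with $M^{-2}\le\sigma_j/\sigma_*\le M^6$ is bounded in $n$, so Lemma 5(ii) holds for all of them simultaneously. By the choice of $\iota$, the grid extends beyond both ends of this range for large $n$. The statements below hold with probability tending to one.

If $\sigma_i\ge M\sigma_{j_1}$, then Lemma 5, (3.9) and (3.10) give
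$$
|T_i-T_{j_1}|\le(1+o(1))\sqrt{p+z_n}\,\sigma_i+C\rho\le(1+o(1)+C/M)\sqrt{p+z_n}\,\sigma_i .
$$
Thus $j_1$ is admissible. For these $i$ we also have $B_i\le\epsilon_M\rho$. So Lemma 5(ii) and (3.10) imply
$$
\hat R_{\hat\jmath}\le\hat R_{j_1}\le(1+\epsilon_M)\rho^2 .
$$
The term $D\sigma_j^2/M$ in (3.8) then forces $\sigma_{\hat\jmath}\le M\sigma_*$. We distinguish two cases.

*Case 1: $\sigma_{\hat\jmath}\ge M^{-2}\sigma_*$.* Choose a nonrandom $i$ with $M^2\le\sigma_i/\sigma_*\le2M^2$. It enters the maximum that defines $\hat R_{\hat\jmath}$, and $B_i\le\epsilon_M\rho$. Both parts of Lemma 5(ii) give
$$
|T_{\hat\jmath}-\eta_*|\le\big(|\eta_{\hat\jmath}-\eta_i|^2+p\,\sigma_{\hat\jmath}^2\big)^{1/2}+B_i+o(\rho)\le\hat R_{\hat\jmath}^{1/2}+B_i+o(\rho)\le(1+\epsilon_M)\rho .
$$

*Case 2: $\sigma_{\hat\jmath}<M^{-2}\sigma_*$.* Choose a nonrandom $l$ with $1/M\le\sigma_l/\sigma_*\le2/M$. Since $\hat\jmath$ is admissible, (3.7) applies with $i=l$ and with $i=j_2$. Hence
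$$
|T_l-T_{\hat\jmath}|\le C\rho/M,\qquad |T_{j_2}-T_l|\le\sqrt{p+z_n}\,\sigma_{j_2}+\epsilon_M\rho .
$$
Square the second inequality, and use Lemma 5(ii) together with $\sigma_{j_2l}\ge\sigma_{j_2}-\sigma_l$. The term $p\,\sigma_{j_2}^2$ cancels, leaving
$$
|\eta_{j_2}-\eta_l|^2\le z_n\sigma_{j_2}^2+\epsilon_M\rho^2 .
$$
By Lemma 5(iii), $|T_l-\eta_l|\le C\rho/M$. Therefore (3.10) gives
$$
|T_{\hat\jmath}-\eta_*|\le B_{j_2}+\sqrt{z_n}\,\sigma_{j_2}+\epsilon_M\rho\le(1+\epsilon_M)\rho .
$$

By (3.3), the convergence in (U) holds for each fixed large $M$ with $\varepsilon=\epsilon_M$. Letting $M=M_n\to\infty$ sufficiently slowly gives one estimator that satisfies (U) for every $\varepsilon>0$. $\square$

### 3.3. Proof of the lower bounds

Fix $\theta_0=(\alpha_0,\Omega_0)\in\Theta(\kappa')$ with $1\le\kappa'<\kappa$, for instance $\theta_0=(1,I)$. Only $\Omega_0$ will be perturbed. Identify the trace-free symmetric matrices with $\mathbb R^{p-1}$ in such a way that $\ell_{\theta_0}[v]=\langle v,\varphi(S)\rangle$, where $\varphi(S)$ has identity covariance under $\Lambda_{\theta_0}$. By Lemma 1(i), this changes the norm of $v$ by bounded factors. Write $\Lambda_v$, $\lambda_v$ and $Q_v$ for the objects at $\theta_0+v$.

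Given an estimator $\hat\Lambda$, let $\hat\lambda$ be the $\mu$-density of its absolutely continuous part, and put
$$
\hat v=\int2\big(\hat\lambda^{1/2}-\lambda_0^{1/2}\big)\,\varphi\,\lambda_0^{1/2}\,d\mu .
$$
Bessel's inequality and the expansion of $2\sqrt{q_\theta}$ in the proof of Lemma 2 give, for small $v$,
$$
|\hat v-v|\le H(\hat\Lambda,\Lambda_v)+C|v|^2. \tag{3.11}
$$

*The alternatives.* Let $z\to\infty$ with $p=O(z)$ and $z=o(n)$. All estimates below are uniform in $(\beta,A)\in\mathcal I$. Take $h$ and $g$ from (2.6), and put $\varrho=(1-\sqrt{\omega(z)})\,\omega(z)$. For $|v|=\varrho$ or $v=0$, define the law $P^v$ of $X=RS$ by
$$
U=R^{-\alpha_0}\ \text{is uniform on }(0,1),\qquad S\mid U\sim\Lambda_{g(U)v}.
$$
Note that $P^0=Q_{\theta_0}$ does not depend on $(\beta,A)$. At a threshold with exceedance probability $u$, Lemma 2 gives
$$
\chi^2(P^v_x,Q_v)=\frac1u\int_0^u\chi^2(\Lambda_{g(w)v},\Lambda_v)\,dw\le(1+C\varrho)\frac{\varrho^2(u/h)^{2\beta}}{1+2\beta}\le A^2u^{2\beta}
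$$
for large $n$. So $P^v\in\mathcal P(\beta,A)$, with spectral measure $\Lambda_v$.

Let $\mathrm P_v$ be the law of the sample under $P^v$, and put
$$
\Delta=\frac1{\sqrt n\,\|g\|_2}\sum_{i=1}^ng(U_i)\varphi(S_i).
$$
Let $|v|=\varrho$. By Lemma 1(ii) and (2.7), the mean of $\Delta$ under $\mathrm P_v$ is $\sqrt z\,(v/\varrho+o(1))$, and its covariance is $I+o(1)$ in operator norm. The centered summands satisfy the hypothesis of Lemma 4, and $nh/z\to\infty$. Hence
$$
|\Delta|^2=p+z+o_P(z),\qquad\langle\Delta,v/\varrho\rangle=(1+o_P(1))\sqrt z .
$$
For $x\ge0$, we have
$$
|x\log x-x+1-\tfrac12(x-1)^2|\le|x-1|^3,\qquad x\log^2x\le(x-1)^2 .
$$
With Lemma 1(ii) and (2.7), these show that $\log(d\mathrm P_v/d\mathrm P_0)$ has mean $z/2+o(z)$ and variance $O(z)$ under $\mathrm P_v$. So there is $\delta_n\to0$ for which the event
$$
\mathcal G_v=\Big\{\log\frac{d\mathrm P_v}{d\mathrm P_0}\le\frac z2+\delta_nz,\quad \big||\Delta|^2-p-z\big|\le\delta_nz,\quad\langle\Delta,v/\varrho\rangle\ge(1-\delta_n)\sqrt z\Big\}
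$$
has $\mathrm P_v$-probability tending to one, uniformly in $v$. For any event $\mathcal E$, it follows that
$$
\mathrm P_v(\mathcal E)\le o(1)+e^{z/2+\delta_nz}\,\mathrm P_0(\mathcal E\cap\mathcal G_v). \tag{3.12}
$$

We will average (3.12) over $v$ uniform on the sphere $\{|v|=\varrho\}\subset\mathbb R^{p-1}$. A cap of angular radius $\vartheta\le\pi/2$ on this sphere has probability
$$
\frac{\int_0^{\sin\vartheta}x^{p-3}(1-x^2)^{-1/2}dx}{2\int_0^1x^{p-3}(1-x^2)^{-1/2}dx}\le(\sin\vartheta)^{p-2}, \tag{3.13}
$$
as one sees by rescaling $x$.

*Proof of (L) in case (i).* Take $z=2\beta p$. If $H(\hat\Lambda,\Lambda_v)\le(1-\varepsilon)\omega(c_\beta p)$, then (2.8) and (3.11) give
$$
|\hat v-v|\le\varrho\,\frac{1-\varepsilon+o(1)}{\sqrt{1+2\beta}} .
$$
For given data, this confines $v$ to a cap with $\sin\vartheta\le(1-\varepsilon+o(1))/\sqrt{1+2\beta}$. Lemma 4(ii) gives
$$
\mathrm P_0(|\Delta|^2\ge p+z-\delta_nz)\le e^{-J_p(z)+o(p)} .
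$$
By (3.12) and (3.13), the average over $v$ of the probability of such a small error is at most
$$
o(1)+e^{z/2-J_p(z)+o(p)}\Big(\frac{1-\varepsilon+o(1)}{\sqrt{1+2\beta}}\Big)^{p-2}=o(1)+(1-\varepsilon)^pe^{o(p)},
$$
because $e^{z/2-J_p(z)}=(1+2\beta)^{p/2}$. This tends to zero and proves (L).

*Proof of (L) in case (ii).* Consider first those $n$ for which $c_\beta p\ge z_n$ for some $\beta\in[\beta_0,\beta_1]$. Along them $p\to\infty$, and the preceding argument applies at that $\beta$. We may therefore assume that $z_n>c_\beta p$ throughout the interval. Then $p=O(L)$ and $z_n\asymp L$ by (2.9).

Take $z=(1-\varepsilon)z_n$, $A=A_0$, and values $\beta^{(1)}<\dots<\beta^{(N)}$ in $[\beta_0,\beta_1]$ with spacing $L/\log n$ and $N\asymp(\log n)/L$. Thus $N=e^{L-o(L)}$. Attach the index $j$ to the objects constructed with $\beta^{(j)}$. By (2.5), $\varrho_j/\varrho_{j+1}\to\infty$ uniformly in $j$. So the events
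$$
\mathcal E_j=\{\varepsilon\varrho_j/3\le|\hat v|\le2\varrho_j\}
$$
are disjoint for large $n$. We have $\omega(z)\ge\sqrt{1-\varepsilon}\,\omega(z_n)$. By (3.11), an error of at most $(1-\varepsilon)\omega(z_n)$ under the alternative $(j,v)$ gives $|\hat v-v|\le(\sqrt{1-\varepsilon}+o(1))\varrho_j$, and hence implies $\mathcal E_j$.

On $\mathcal G_{j,v}$, the angle between $v$ and $\Delta_j$ is acute, and its squared sine is at most $(p+3\delta_nz)/(p+z)$. By (3.13), for given data the proportion of such $v$ is at most
$$
\Big(\frac{p+3\delta_nz}{p+z}\Big)^{(p-2)/2}\le(1+z/p)^{-p/2}e^{o(z)} .
$$
Average (3.12) over $v$ and $j$. The mean probability of such a small error is at most
$$
o(1)+e^{J_p(z)+o(z)}\,\frac1N\sum_j\mathrm P_0(\mathcal E_j)\le o(1)+e^{J_p(z)-L+o(L)} .
$$
By convexity, $J_p(z)\le(1-\varepsilon)L$, so the bound tends to zero. This completes the proof of Theorem 1. $\square$

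### 3.4. Consequences

**Corollary 1.** *Under the conditions of Theorem 1(ii), the following hold.*

*(i) If $d$ is fixed, or more generally if $d^2=o(\log\log n)$, the rate in Theorem 1(ii) is asymptotic to*
$$
\big(A\sqrt{1+2\beta}\big)^{\frac1{2\beta+1}}\left\{\frac{(1+\beta)(1+2\beta)}{\beta^2}\,\frac{\log\log n}{n}\right\}^{\frac\beta{2\beta+1}} .
$$

*(ii) If $d\to\infty$, the ratio of the rates in Theorem 1(ii) and Theorem 1(i) at a given $\beta$ tends to one if and only if*
$$
\liminf_{n\to\infty}\frac{d^2}{\log\log n}\ge\frac4{c_\beta-\log(1+c_\beta)} .
$$

**Proof:** If $p=o(L)$, then (2.9) gives $z_n\sim2L$, which proves (i). The ratio in (ii) is $\max\{1,z_n/(c_\beta p)\}^{\beta/(2\beta+1)}$. The function $x-\log(1+x)$ is increasing and takes the value $2L/p$ at $x=z_n/p$. Since $p\sim d^2/2$, (ii) follows. $\square$

**Remark 1.** The condition $d^2=o(n)$ is necessary for uniformly consistent estimation over $\mathcal P(\beta,A)$. Suppose that $p\ge cn$ along a subsequence and that some estimator has error at most $\varepsilon_n\to0$ with probability tending to one, uniformly over the class. Choose $n'\ge n$ with $p/n'\to0$ so slowly that $\omega_{n',\beta,A}(c_\beta p)\ge2\varepsilon_n$. Applying the estimator to the first $n$ of $n'$ observations contradicts Theorem 1(i).

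**Remark 2.** Averaging the score above a single threshold corresponds to the flat kernel $K=h^{-1}\mathbf 1_{(0,h)}$. Put $\tau=2\beta/(2\beta+1)$. The minimum of $b(K)^2+p\,\sigma(K)^2$ over flat kernels exceeds $\omega(c_\beta p)^2$ by the factor $2^{-\tau}(1-\tau/2)^{\tau-2}$. This factor lies strictly between $1$ and $1.09$ for every $\beta>0$.

**Remark 3.** Theorem 1 concerns errors in probability, and its tuning sequence $M_n$ is obtained by a diagonal argument. It does not give the constant when $d$ is bounded and $\beta$ is known. Its lower bound uses a known radial law but non-elliptical remainders, so it does not apply to the smaller class of exactly elliptical distributions.

**Remark 4.** The multivariate $t$-distribution satisfies (2.4) with a constant that does not depend on the dimension. Let $X=\Omega^{-1/2}Z/\sqrt{V/\nu}$, where $Z$ is standard normal, $V\sim\chi^2_\nu$ is independent of $Z$, and $\theta=(\nu,\Omega)\in\Theta(\kappa)$. On $\{|y|>x\}$, its density is a constant multiple of $(y'\Omega y)^{-(\nu+d)/2}$ times
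$$
\Big(1+\frac\nu{y'\Omega y}\Big)^{-(\nu+d)/2}\in[e^{-\delta},1],\qquad\delta=\frac{\kappa\nu(\nu+d)}{2x^2}.
$$
Hence $\chi(P_x,Q_\theta)\le e^\delta-1$. Also $\bar F(x)\ge\mathrm P\{V<\nu|Z|^2/(\kappa x^2)\}$, and $|Z|^2/d$ is bounded away from zero in probability, uniformly in $d$. So $\bar F(x)\le1/2$ implies both $d/x^2\le C$ and $\bar F(x)\ge c(d/x^2)^{\nu/2}$. Therefore (2.4) holds with $\beta=2/\nu$ and with $A$ depending only on $\kappa$.
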